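# ON THE SAMPLING OF THE POWERS OF A PROBABILITY DENSITY, AND ON THE LOCATION AND THE SIZE OF ITS MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeddour, Mokkadem and Pelletier [5] studied recursive estimators of the location and of the size of the mode of a density $f$. The mode is the limit, as $\lambda\to\infty$, of the tempered law whose density is proportional to $f^\lambda$. We determine how accurately $n$ observations of an unknown $\beta$-Hölder density can be turned into observations of that law. For every smoothness $\beta$, every dimension $d$ and every fixed $\lambda$, we find the exact order of the minimax total variation error. It is much smaller than the error of density estimation, and its exponent jumps at the integers: for one draw, $\beta\le2$ and $k=\lceil\lambda\rceil\ge2$, it is $n^{-k\beta/((k-1)d)}$. When $\lambda$ grows with $n$, we find the error up to logarithmic factors. The lowest attainable temperature is then the estimation rate of the size of the mode, or the squared rate of its location if the mode is unique and nondegenerate. Finally, recursive algorithms with logarithmic memory lose nothing when $\lambda<1$, and lose a power of $n$ when $\lambda>1$.

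2020 *Mathematics Subject Classification:* 62G07, 62C20, 62B15, 62L20.

*Key words:* Location and size of the mode, tempered law, minimax rate, Bernoulli factory, recursive algorithms.

## 1. Introduction

The use of stochastic approximation to estimate the mode of a density goes back to Tsybakov [16]. Given independent observations $X_1,X_2,\dots$ with density $f$ in dimension $d$, a kernel $K$, a stepsize $(\gamma_n)$ and a bandwidth $(h_n)$, his algorithm

$$\theta_n=\theta_{n-1}+\frac{\gamma_n}{h_n^{d+1}}\nabla K\Big(\frac{\theta_{n-1}-X_n}{h_n}\Big)\tag{1}$$

approximates the location $\theta$ of the mode. Djeddour, Mokkadem and Pelletier [5] added a second recursion for the size $\mu=f(\theta)$, and obtained the joint limit law of the two estimators and of their averages. They assume that $f$ has a single mode and that $\gamma_nh_n^{-(d+2)}\to0$.

Let us recall one step of their analysis. By formula (32) of [5], the noise in (1) has a conditional covariance equivalent to $h_n^{-(d+2)}f(\theta_{n-1})G$, where $G=\int\nabla K[\nabla K]^T$. The variance is thus proportional to the function being maximized. If $K$ is radial and $\gamma_nh_n^{-(d+2)}G=TI_d$ is held fixed, then (1) is formally a discretization of the diffusion $d\theta_t=\nabla f(\theta_t)dt+\sqrt{Tf(\theta_t)}\,dW_t$. For $\lambda=2/T-1$, this diffusion is reversible with respect to the *tempered law*

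$$\pi_{f,\lambda}=\frac{f^\lambda}{\int f^\lambda}.$$

This computation serves only as motivation. The same laws arise for other mode estimators: the limit laws given in [11] for the midpoint of the smallest spacing, an extreme case of Venter's estimator [18], are the laws $\pi_{f,2}$. They are also the Gibbs laws of simulated annealing (see [13]) for the potential $-\log f$, and the targets of temperature sampling in generative models (see [15]). They are defined whatever the number of modes. As the temperature $1/\lambda$ goes to zero, they concentrate at the locations of the modes, with weights governed by their sizes.

We ask what any algorithm can achieve at a given temperature: how close to $\pi_{f,\lambda}$ can the law of its output be, when it only sees $X_1,\dots,X_n$? One may estimate $\pi_{f,\lambda}$ and then draw from the estimate. For $\beta$-Hölder densities, the best estimation error in total variation is $n^{-\beta/(2\beta+d)}$. We prove that sampling is much more accurate than estimation, and we find its exact rate.

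The mechanism is the following. Suppose that $f$ is multiplied by $1+\delta$ on a very small set. The probability of returning a point of that set must be multiplied by about $1+\lambda\delta$. This forces the output to have, on average, $\lambda$ observations next to it. The algorithm must therefore use clusters of $k=\lceil\lambda\rceil$ observations, and the tightest such cluster has a diameter of order $n^{-k/((k-1)d)}$. This gives the rate when $\beta\le2$. When $\beta>2$, the bias of a cluster must be corrected while all probabilities stay nonnegative, and a second scale appears.

On finite alphabets, exact samplers of $\pi_{f,\lambda}$ which use an unbounded random number of observations can be built from Bernoulli factories [9], [12]. Shao et al. [15] give such a sampler, and also an approximate one based on repeated values. Collisions are known to make integer orders special in the estimation of Rényi entropies [1]. Our criterion is Le Cam's deficiency [10]. It was used in [2] and [14] to separate sampling from learning when the target is $f$ itself. Holzmüller and Bach [7] study the sampling of smooth Gibbs laws when the potential can be evaluated at chosen points. To the best of our knowledge, the minimax rate for sampling $\pi_{f,\lambda}$ from observations of a smooth density was not known for any $\lambda\neq1$.

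Section 2 contains the main results. Three general lemmas are stated in Section 3 and proved in Section 4. The main results are proved in Section 5.

## 2. Assumptions and main results

Densities are defined on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\|\cdot\|$ for the Euclidean distance and $\mathrm{TV}$ for the total variation distance. For $\beta>0$, set $\ell=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the largest of the supremum norms of the derivatives of $f$ of order at most $\ell$, and of the $(\beta-\ell)$-Hölder constants of those of order $\ell$. We consider two classes.

**(H1)** $0<b<1<L$, and $\mathcal F$ is the set of densities such that $f\ge b$ and $\|f\|_\beta\le L$.

**(H2)** $\beta>2$, and $\mathcal U$ is the set of $f\in\mathcal F$ such that $f(x)\le f(\theta)-b'\|x-\theta\|^2$ for some $\theta$ and all $x$. The constant $b'>0$ is small enough for $\mathcal U$ to contain all the densities of some $\|\cdot\|_\beta$-ball centred at a density $f_0$.

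One may take $f_0(x)=1+a\sum_i\cos(2\pi x_i)$ with $a>0$ small.

**Definition 1.** *A sampler is a Markov kernel which maps $(X_1,\dots,X_n)$ to $Y=(Y_1,\dots,Y_N)$. Its error on a class $\mathcal G$ is*

$$\sup_{f\in\mathcal G}\mathrm{TV}\big(\mathcal L_f(Y),\ \pi_{f,\lambda}^{\otimes N}\big),$$

*where $\mathcal L_f(Y)$ is the unconditional law of $Y$ when the $X_i$ are independent with density $f$. The infimum of this error over all samplers is denoted by $\mathcal R_{n,N}(\lambda,\mathcal G)$.*

All statements are for $n$ large enough. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the parameters which are held fixed. We write $u_n\approx v_n$ if $(\log n)^{-C}\le u_n/v_n\le(\log n)^C$ for such a constant $C$. Set

$$k=\lceil\lambda\rceil,\qquad \kappa=\begin{cases}\beta/d&\text{if }\beta\le2,\\[2pt] \dfrac{2(\beta+d)}{d(d+2)}&\text{if }\beta>2,\end{cases}\qquad \varepsilon_{n,N}=\begin{cases}n^{-2\beta/d}&\text{if }\lambda<1,\\[2pt] n^{-\beta/d}\,(N/n)^{\kappa/(k-1)}&\text{if }\lambda>1.\end{cases}$$

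Our first theorem gives the exact rate at a fixed temperature.

**Theorem 1.** *Assume* (H1), *and fix $\lambda>0$, $\lambda\ne1$, and $\nu\in(0,1)$. Uniformly in $1\le N\le n^\nu$,*

$$\mathcal R_{n,N}(\lambda,\mathcal F)\asymp\min\big\{1,\ \sqrt N\,\varepsilon_{n,N}\big\}.$$

**Remark 1.** Take $N=1$, $d=1$ and $\beta=2$, so that the estimation rate is $n^{-2/5}$. The sampling rate is $n^{-4}$ for $\lambda\in(1,2]$, $n^{-3}$ for $\lambda\in(2,3]$, $n^{-8/3}$ for $\lambda\in(3,4]$, and so on.

Theorem 1 also tells how many tempered observations can be made from $n$ ordinary ones. Set

$$\nu^*=\frac{4\beta}d\quad\text{if }\lambda<1,\qquad \nu^*=\frac{2(k-1)\beta/d+2\kappa}{k-1+2\kappa}\quad\text{if }\lambda>1.$$

Then $\sqrt N\varepsilon_{n,N}$ is a positive power of $N/n^{\nu^*}$. Since $\mathcal R_{n,N}$ is nondecreasing in $N$, we obtain the following.

**Corollary 1.** *If $\nu^*<1$, then $\mathcal R_{n,N}(\lambda,\mathcal F)\to0$ if and only if $N=o(n^{\nu^*})$. If $\nu^*\ge1$, which for $\lambda>1$ means $\beta\ge d/2$, then $\mathcal R_{n,N}(\lambda,\mathcal F)\to0$ whenever $N\le n^\nu$ with $\nu<1$ fixed.*

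We next let the temperature go to zero. Set

$$\psi_n^{(\mu)}=n^{-\beta/(2\beta+d)},\qquad\psi_n^{(\theta)}=n^{-(\beta-1)/(2\beta+d)}.$$

These are the usual estimation rates of the size and of the location of a nondegenerate mode. They appear in [5] with $\beta=2$ and $\beta=3$, respectively. Set also

$$e_1=\big(\lambda\,\psi_n^{(\mu)}\big)^{(2\beta+d)/d},\qquad e_2=\big(\sqrt\lambda\,\psi_n^{(\theta)}\big)^{(2\beta+d)/(d+2)}.$$

**Theorem 2.** *The following hold uniformly in $\log^2n\le\lambda\le n$.*

- *Under* (H1), $\ \mathcal R_{n,1}(\lambda,\mathcal F)\approx\min\{1,e_1\}$.
- *Under* (H1) *and* (H2), $\ \mathcal R_{n,1}(\lambda,\mathcal U)\approx\min\{1,e_1,e_2\}$.

**Remark 2.** Up to logarithmic factors, the lowest attainable temperature is thus $\psi_n^{(\mu)}$ on $\mathcal F$, and $[\psi_n^{(\theta)}]^2$ on $\mathcal U$. The proof shows that the error is bounded away from zero once $1/\lambda$ is below these values by a suitable power of $\log n$. The regimes $e_1$ and $e_2$ meet at $\lambda=n^{2/(d+4)}$.

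Tsybakov [16] showed that a recursive algorithm can estimate the location of the mode at the optimal rate. The situation is different for sampling. A sampler is *recursive with $m$ bits* if it has states $S_0,\dots,S_n$ in a set of size $2^m$, if $S_i$ is drawn from a law which depends only on $(i,S_{i-1},X_i)$, and if $Y$ is drawn from a law which depends only on $S_n$. Let $\mathcal R_n^{(m)}(\lambda)$ be the smallest error of such samplers on $\mathcal F$, for $N=1$.

**Theorem 3.** *Assume* (H1), *and fix $\lambda>0$. There exists $C_0$ such that, uniformly in $C_0\log n\le m\le n$,*

- *if $\lambda<1$, then $\mathcal R_n^{(m)}(\lambda)\asymp n^{-2\beta/d}$;*
- *if $\lambda>1$, then $(nm\log n)^{-\beta/d}\lesssim\mathcal R_n^{(m)}(\lambda)\lesssim n^{-\beta/d}$.*

**Remark 3.** For $\lambda>1$ and polylogarithmic $m$, the rate is $n^{-\beta/d}$ up to logarithms. The factor $n^{-\kappa/(k-1)}$ of Theorem 1 is therefore lost. Our samplers use the value of $\beta$ and the bounds $b$ and $L$. We do not treat unknown smoothness or vanishing densities, and we do not determine the logarithmic factors in Theorems 2 and 3.

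## 3. Some preliminary results on samplers

### 3.1. Two constructions

The first lemma builds a coin with a prescribed bias from a bounded number of bounded statistics. It is a finite-order Bernoulli factory. The idea comes from the simulation of positive polynomials (see [6], [12]), and from the expansion of a functional around a pilot estimate (see [3]).

**Lemma 1.** *Let $l,J\ge1$ be integers and let $B\ge1$. There exist an integer $M$ and constants $c_0,C>0$, depending only on $(l,J,B)$, with the following property.*

*Let $z_0\in[-B,B]^l$. Let $F$ be a function on the ball $\|z-z_0\|\le1/B$, such that $F\ge1/B$ and such that its derivatives of orders $0,\dots,J+1$ are bounded by $B$. Then there is a function $\Psi$ with values in $[0,1]$ such that*

$$\Big|\frac{\mathbb E\,\Psi(Z_1,\dots,Z_M)}{c_0F(z)}-1\Big|\le C\|z-z_0\|^{J+1}$$

*whenever $Z_1,\dots,Z_M$ are independent and identically distributed in $[-B,B]^l$, with mean $z$ in that ball.*

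The second lemma thins a binomial variable into a nearly Poisson one.

**Lemma 2.** *Let $S$ be binomial with parameters $(J,p)$. There is a randomized rule, which does not depend on $p$, that produces from $S$ an integer $S'\le S$ whose law is within $C_Jp^{J+1}$ of the Poisson law with mean $p/2$ in total variation.*

### 3.2. A scheme for lower bounds

We adapt Assouad's method (see [17]). Cut $\mathbb T^d$ into cubes $Q_j$ of side $R$. Let $\omega=(\omega_j)$ have independent coordinates, each with finitely many values. Let $F_\omega>0$ be a function whose restriction to $Q_j$ depends only on $\omega_j$. Assume that $\int F_\omega\ge3/4$ and that $f_\omega=F_\omega/\int F_\omega$ belongs to $\mathcal G$. Fix a sampler with error $\mathcal R$ on $\mathcal G$, and consider two models.

- Under $\mathbb P$, given $\omega$, $\Pi$ is a Poisson process with intensity $2nF_\omega$. The sampler is applied to $n$ of its points, taken in random order, and returns $Y$. If $\Pi$ has fewer than $n$ points, $Y$ is a fixed value.
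- Under $\mathbb P'$, given $\omega$, $Y$ has law $\pi_{f_\omega,\lambda}^{\otimes N}$, and $\Gamma$ is an independent Gamma variable with shape $N$ and rate $\int F_\omega^\lambda$.

The variable $\Gamma$ is a classical device to remove a normalizing constant (see [8]).

**Lemma 3.**

1. *The laws of $(\omega,Y)$ under $\mathbb P$ and $\mathbb P'$ are within $\mathcal R+e^{-cn}$ in total variation.*
2. *The $\omega_j$ are conditionally independent given $(\Pi,Y)$ under $\mathbb P$, and given $(Y,\Gamma)$ under $\mathbb P'$. The respective likelihoods of $\omega_j$ are proportional to*
$$L_j=e^{-2n\int_{Q_j}(F_\omega-1)}\prod_{x\in\Pi\cap Q_j}F_\omega(x),\qquad L_j'=e^{-\Gamma\int_{Q_j}(F_\omega^\lambda-1)}\prod_{Y_i\in Q_j}F_\omega(Y_i)^\lambda.$$
3. *Let $I$ be the set of indices of the cubes which contain exactly one of the $Y_i$. For $j\in I$, let $t_j\in[-1,1]$ be a function of $(\omega_j,Y)$, and let $\bar t_j$ and $\bar t_j'$ be its conditional means in the two models. Let $\mathcal E$ be an event determined by $(Y,\Gamma)$, on which $|\bar t'_j|\le N^{-1/2}$ for all $j\in I$. Then, for every $\eta\in(0,1)$,*
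$$C_\eta\sqrt N(\mathcal R+e^{-cn})\ge\mathbb E'\Big[\mathbb 1_{\mathcal E}\sum_{j\in I}\big(\bar t'_j-\eta|\bar t'_j|\big)\Big]-N\,\mathbb P'(\mathcal E^c)-\mathbb E\sum_{j\in I}(\bar t_j)_+.$$

## 4. Proof of the preliminary results

### 4.1. Proof of Lemma 1

All constants below depend only on $(l,J,B)$. Let $P$ be the Taylor polynomial of $F$ at $z_0$, of degree $J$. There exist $r>0$ and $C_1$ such that $P\ge1/(2B)$ for $\|z-z_0\|\le r$, and $|P|\le C_1$ on $[-B,B]^l$. Hence the polynomial

$$\widetilde P(z)=P(z)+(C_1+1)r^{-2J}\|z-z_0\|^{2J}$$

is at least $1/(2B)$ on $[-B,B]^l$. On the ball, $\widetilde P(z)=F(z)+O(\|z-z_0\|^{J+1})$.

Replace each monomial $z_{a_1}\cdots z_{a_s}$ of $\widetilde P$ by the average of $Z_{i_1,a_1}\cdots Z_{i_s,a_s}$ over distinct indices $i_1,\dots,i_s\le M$. This gives a statistic $V$ with $\mathbb EV=\widetilde P(z)$. Averaging over all indices would give $\widetilde P(\overline Z)$, where $\overline Z\in[-B,B]^l$ is the empirical mean. The proportion of tuples with a repeated index is at most $s^2/M$, so that $|V-\widetilde P(\overline Z)|\le C_2/M$ surely. For $M\ge\max\{2J,2BC_2\}$, we thus have $0\le V\le C_3$. We take $c_0=1/C_3$ and $\Psi=c_0V$. $\square$

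### 4.2. Proof of Lemma 2

For $1\le i\le J$ and $0\le s\le J$, set

$$a_i(s)=\frac1{i!}\sum_{l=i}^J\frac{(-1)^{l-i}}{2^l(l-i)!}\binom sl\binom Jl^{-1}.$$

The sum is alternating, and its terms are nonincreasing in absolute value. Thus $0\le a_i(s)\le2^{-i}/i!$ and $\sum_ia_i(s)<1$. Moreover, $a_i(s)=0$ for $i>s$.

Set $S'=i$ with probability $a_i(S)$, and $S'=0$ with the remaining probability. Since $\mathbb E\binom Sl=\binom Jlp^l$, the probability that $S'=i$ is the Taylor polynomial of degree $J$ of $p\mapsto e^{-p/2}(p/2)^i/i!$. The Poisson law gives mass at most $p^{J+1}$ to the integers larger than $J$, and the lemma follows. $\square$

### 4.3. Proof of Lemma 3

The process $\Pi$ has at least $n$ points except with probability $e^{-cn}$. Given $\omega$ and their number, its points are independent with density $f_\omega$. This proves Part 1.

Under $\mathbb P$, $Y$ is independent of $\omega$ given $\Pi$, and the Poisson likelihood is proportional to $\prod_jL_j$. Under $\mathbb P'$, the density of $(Y,\Gamma)$ given $\omega$ is

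$$\frac{\Gamma^{N-1}}{(N-1)!}\,e^{-\Gamma\int F_\omega^\lambda}\prod_iF_\omega(Y_i)^\lambda,$$

which is proportional to $\prod_jL_j'$. This proves Part 2.

For Part 3, add the $t_j$, $j\in I$, in increasing order of $j$. Stop as soon as the partial sum exceeds $(1+\eta^{-1/2})\sqrt N$ in absolute value. The result $T$ is a function of $(\omega,Y)$, and $|T|\le(2+\eta^{-1/2})\sqrt N$. By Part 1,

$$\mathbb E'T-\mathbb ET\le C_\eta\sqrt N(\mathcal R+e^{-cn}).$$

By Part 2, the conditional mean of $T$ under $\mathbb P$ is $\sum_ja_j\bar t_j$, where $a_j\in[0,1]$ is the conditional probability that $t_j$ is added. This is at most $\sum_j(\bar t_j)_+$.

Under $\mathbb P'$, the conditional mean is likewise $\sum_ja_j'\bar t_j'$. On $\mathcal E$, the partial sums of the $\bar t_j'$ are bounded by $\sqrt N$, so Kolmogorov's inequality gives $a_j'\ge1-\eta$. Outside $\mathcal E$, we use $T\ge-N$. $\square$

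## 5. Proof of the main results

A quantity is called *negligible* if it is $O(n^{-A})$, where $A$ can be fixed in advance as large as needed. All our rates are bounded below by a power of $n$, so negligible errors can be ignored.

For each multi-index $\alpha$ with $|\alpha|\le\ell$, fix a smooth function $K_\alpha$ supported in $[-1,1]^d$, such that $\int u^{\alpha'}K_\alpha(u)du=\mathbb 1_{\alpha'=\alpha}$ for $|\alpha'|\le\ell$. Let $\hat f$ be the kernel estimator with kernel $K_0$ and bandwidth $H\le1/4$, built on $n'\le n$ observations, with $n'H^d\ge\log n$. We use the classical bounds

$$\|\nabla^i(\mathbb E\hat f-f)\|_\infty\lesssim H^{\beta-i},\qquad\|\nabla^i(\hat f-\mathbb E\hat f)\|_\infty\lesssim\sqrt{\frac{\log n}{n'H^{d+2i}}}.\tag{2}$$

They hold for $i=0$, and also for $i=1$ if $\beta>2$. The first follows from Taylor's formula. The second holds outside an event of negligible probability, by Bernstein's inequality on a fine grid.

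### 5.1. Proof of the upper bound in Theorem 1

Write $\varepsilon=\varepsilon_{n,N}$. Since $\kappa\le\beta/d$, we have $\varepsilon\ge n^{-2\beta/d}$. The main step is the following lemma.

**Lemma 4.** *From $n$ observations, one can compute a pilot estimate $g$ and a finite set of points with the following property. Except for a set of values of $g$ of negligible probability, the conditional law of the points given $g$ is within a negligible distance of that of a Poisson process with intensity*

$$c_nNf(x)^\lambda\,(1+O(\varepsilon)),$$

*where $c_n\asymp1$ and the remainder is uniform in $x$ and $f$.*

#### 5.1.1. Local draws

The pilot $g$ is the kernel estimator with bandwidth $n^{-1/(2\beta+d)}$, built on half of the observations and truncated to $[b,L]$. We work conditionally on $g$. By (2), we may assume that $\|g-f\|_\infty\le\psi_n^{(\mu)}\log n$.

Let $M'$ be a constant integer, to be chosen later, and set $H=1/\lfloor(n/4M')^{1/d}\rfloor\asymp n^{-1/d}$. Outside an event of negligible probability, the other half of the observations provides a Poisson process with intensity $M'H^{-d}f$.

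Cut $\mathbb T^d$ into cubes $Q$ of side $H$ and centre $x_Q$, and set $Q^*=x_Q+H[-\frac32,\frac32]^d$. Assign each point at random to one of the $3^d$ cubes $Q$ such that $Q^*$ contains it, and give it a random label in $\{1,\dots,M'\}$. For each cube and each label, we get a Poisson process on $Q^*$ with intensity $(3H)^{-d}f$. These processes are independent.

From each of them, keep one point chosen at random and write it as $x_Q+HU$. Set $U=\emptyset$ if the process is empty. Each cube thus has $M'$ independent *draws* $U$.

Let $\bar f$ be the mean of $f$ on $Q^*$. A draw is nonempty with probability $p=1-e^{-\bar f}$. It has a subprobability density $\phi$ on $[-\frac32,\frac32]^d$, given by

$$f(x_Q+Hu)=a(p)\,\phi(u),\qquad a(p)=-3^dp^{-1}\log(1-p).\tag{3}$$

The function $\phi$ is bounded above and below. For $u\in[-\frac12,\frac12]^d$ and $v\in[-1,1]^d$,

$$\phi(u+v)=\sum_{|\alpha|\le\ell}\phi_\alpha v^\alpha+O(H^\beta\|v\|^\beta),\qquad\phi_\alpha=\frac{\partial^\alpha\phi(u)}{\alpha!}=O(H^{|\alpha|}).\tag{4}$$

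#### 5.1.2. Bounded statistics and bias correction

Fix $u\in[-\frac12,\frac12]^d$, and write $\phi$ for $\phi(u)$. For $0<r\le1$, set

$$Z_{\alpha,r}(U)=r^{-d-|\alpha|}K_\alpha\big((U-u)/r\big),\qquad Z_{\alpha,r}(\emptyset)=0.$$

By (4), its mean is $\phi_\alpha+O(H^\beta r^{\beta-|\alpha|})$. In particular,

$$s:=\mathbb EZ_{0,1}=\phi+O(H^\beta).$$

When $\lambda>1$, define $\tau$ and $\rho$ by

$$(2\tau)^{d(k-1)}=N/n,\qquad\rho=\tau^{2/(d+2)}.$$

We have $\tau\le\rho\le1$. Moreover, $\varepsilon\asymp H^\beta\tau^\beta$ if $\beta\le2$, and $\varepsilon\asymp H^\beta\tau^2\rho^{\beta-2}\ge H^\beta\tau^\beta$ if $\beta>2$.

Let $\phi^{(\tau)}$ be the mean of $\phi$ on $u+[-\tau,\tau]^d$, and let $b_\alpha$ be the moments of the uniform law on $[-1,1]^d$. By (4) and symmetry,

$$\phi^{(\tau)}=\phi+\Delta+O(\varepsilon),\qquad\Delta=\sum_{2\le|\alpha|\le\ell}b_\alpha\tau^{|\alpha|}\phi_\alpha=O(\tau^2H^2).$$

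The sum is empty if $\beta\le2$. For $\tau\le r\le1$, the statistic $\widehat\Delta_r=\sum_{2\le|\alpha|\le\ell}b_\alpha\tau^{|\alpha|}Z_{\alpha,r}$ satisfies

$$|\widehat\Delta_r|\lesssim\tau^2r^{-d-2},\qquad\mathbb E\widehat\Delta_r=\Delta+O(H^\beta\tau^2r^{\beta-2}).\tag{5}$$

From two draws $U$ and $U'$, form the vector

$$Z=\Big(\mathbb 1_{U\ne\emptyset},\ \ Z_{0,1}(U),\ \ \widehat\Delta_\rho(U),\ \ \widehat\Delta_1(U)\big[Z_{0,\rho}(U')-Z_{0,1}(U')\big]\Big).$$

When $\lambda<1$, its last two coordinates are set to zero. Since $\tau^2=\rho^{d+2}$, the vector $Z$ is bounded by a constant. This is the reason for the choice of $\rho$.

Let $z=(p,s,D,E)$ be the mean of $Z$. For $\lambda>1$, (5) and $H^{2\beta}\lesssim\varepsilon$ give

$$D=\Delta+O(\varepsilon),\qquad E=\Delta(\phi-s)+O(\varepsilon).$$

Now $\phi/\phi^{(\tau)}=1-\Delta/(\phi+\Delta)+O(\varepsilon)$, and

$$\frac1{\phi+\Delta}=\frac1{s+\Delta}-\frac{\phi-s}{(s+\Delta)^2}+O(H^{2\beta}).$$

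It follows that

$$\phi^{(\tau)}\,W(z)=\phi\,(1+O(\varepsilon)),\qquad\text{where}\quad W(z)=1-\frac D{s+D}+\frac E{(s+D)^2}.\tag{6}$$

Set $p_0=1-e^{-g(x_Q)}$ and $z_0=(p_0,3^{-d}p_0,0,0)$. The point $z_0$ is known, and $\|z-z_0\|=O(n^{-c})$ for some $c>0$ which depends only on $(\beta,d)$. For $j\in\{k-1,k\}$, the function

$$F_j(z)=a(p)^\lambda\,s^{\lambda-j}\,W(z)^{(j-1)_+}$$

is smooth and positive near $z_0$, uniformly in $g$.

Choose $J$ so large that $n^{-c(J+1)}$ and $n(N/n)^{J+1}$ are negligible. By Lemma 1, we can use $2M$ draws to toss a coin whose probability of success is $c_0F_j(z)(1+O(\varepsilon))$. The constants $M$ and $c_0$ are the same for all $Q$, $u$ and $j$, and they do not depend on $M'$. We now set $M'=J(k+2M)$.

#### 5.1.3. Proof of Lemma 4

A *trial* in the cube $Q$ uses $k+2M$ fresh draws, as follows.

1. Choose $j=k$ with probability $\lambda-k+1$, and $j=k-1$ otherwise.
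2. If $j=0$, take $u$ uniform on $[-\frac12,\frac12]^d$. Otherwise, take $u=U_1$ and require $u\in[-\frac12,\frac12]^d$.
3. If $j\le1$, continue with probability $N/n$. If $j\ge2$, require $U_2,\dots,U_j\in u+[-\tau,\tau]^d$, and continue with probability $(2\tau)^{d(k-j)}$.
4. Toss the coin associated with $F_j$. In case of success, return $x_Q+Hu$.

In view of (6), given $j$, the returned value of $u$ has the subprobability density

$$c_0\,(N/n)\,a(p)^\lambda\,\phi^js^{\lambda-j}\,(1+O(\varepsilon)).$$

We also have

$$(\lambda-k+1)\,\phi^ks^{\lambda-k}+(k-\lambda)\,\phi^{k-1}s^{\lambda-k+1}=\phi^\lambda+O\big((\phi-s)^2\big),\tag{7}$$

because the left-hand side and $\phi^\lambda$ have the same value and the same derivative in $\phi$ at $\phi=s$. The remainder in (7) is $O(H^{2\beta})=O(\varepsilon)$. By (3), a trial therefore returns a point of $Q$ with subprobability density

$$c_0\,(N/n)\,H^{-d}f(x)^\lambda\,(1+O(\varepsilon)).$$

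In particular, its probability of success is $O(N/n)$.

Run $J$ trials in each cube. Apply Lemma 2 to the number $S$ of successes, and keep the first $S'$ returned points. Given their number, these points are independent, with the normalized version of the above density. Different cubes are independent, and the errors of Lemma 2 add up to $O(H^{-d}(N/n)^{J+1})$, which is negligible. Lemma 4 follows, with $c_n=c_0/(2nH^d)$. $\square$

#### 5.1.4. End of the proof

Split the sample into batches of sizes $n_i=\lfloor n/(2i^2)\rfloor$, for $1\le i\le\log^2n$. Since $N\le n_i^{(1+\nu)/2}$, Lemma 4 applies to each batch. Up to a negligible error, and given the pilots, we obtain independent Poisson processes. Each has total mass at least $cN$, and the $i$-th has the normalized intensity $\pi_{f,\lambda}(1+O(i^C\varepsilon))$.

List their points batch after batch, in random order within each batch, and return the first $N$. Let $i^*$ be the number of batches needed. Chernoff's bound for the Poisson law gives, for $ci\ge2$,

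$$\mathbb P(i^*>i)\le e^{N(1-ci/2)}\le e^{1-ci/2}.$$

Running out of batches thus has negligible probability.

Given the pilots and the numbers of points, the outputs are independent, with densities $\pi_{f,\lambda}(1+O((i^*)^C\varepsilon))$. Since the squared Hellinger distance is subadditive for product laws, their joint law is within $O(\sqrt N(i^*)^C\varepsilon)$ of $\pi_{f,\lambda}^{\otimes N}$. Taking expectations gives $\mathcal R_{n,N}\lesssim\sqrt N\varepsilon$. $\square$

### 5.2. Proof of the lower bound in Theorem 1

We apply Lemma 3. Let $\eta\le1/4$ be a small constant, which depends only on $(\lambda,d)$. Let $\zeta$ be a smooth function with compact support in $(0,1)^d$, such that $0\le\zeta\le1$ and $\int\zeta\ge1-\eta$.

Each cube $Q_j$ is identified with $[0,1]^d$ by scaling. For $j\in I$, we denote by $v_j\in[0,1]^d$ the output which lies in $Q_j$. Sums over $u$ run over the points of $\Pi$ in $Q_j$.

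Set $q=2nR^d$. In what follows, $q\le1$, and $1/R$ is at most a power of $n$. Hence, outside an event of negligible probability, every cube contains at most $\log n$ points of $\Pi$.

We take $\mathcal E=\{\Gamma\le N\log^2n\}$. Its complement has negligible probability, and $\Gamma R^d=o(q)$ on $\mathcal E$. We shall have $F_\omega\to1$ uniformly. Since $NR^d\to0$, this implies

$$\mathbb E'\sum_{j\in I}\zeta(v_j)^i\ge N\big((1-\eta)^i-o(1)\big),\qquad i=1,2.\tag{8}$$

#### 5.2.1. The case $\lambda>1$

Let $h>0$ and set $\tau=h/R$. We first assume only that

$$\tau\le2,\qquad q\le\eta\tau^2,\qquad R^\beta\log^2n=o(\tau^2).\tag{9}$$

Set $c_d=1/((d+2)(d+4))$, and consider the kernel

$$\Phi(u,v)=c_d\,\zeta(u)\big(\tau^2-\|u-v\|^2\big)=\frac1{d+2}\sum_{i=1}^{d+2}\xi_i(u)\chi_i(v).$$

Here the $\xi_i$ are the functions $\zeta$, $u_1\zeta,\dots,u_d\zeta$ and $\|u\|^2\zeta$. The $\chi_i$ are obtained by expanding the square, and $|\chi_i|\le1$.

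Let $\omega_j=(\sigma_j,i_j)$ be uniform on $\{-1,1\}\times\{1,\dots,d+2\}$, and set

$$\delta=c_1\min\{R^\beta,\ N^{-1/2}\tau^{-2}\},\qquad F_\omega=1+\delta\sigma_j\xi_{i_j}\ \text{ on }Q_j,\qquad t_j=\sigma_j\chi_{i_j}(v_j).$$

We have $\|F_\omega-1\|_\beta\lesssim c_1$, so that $f_\omega\in\mathcal F$ if the constant $c_1$ is small.

Under $\mathbb P$, if $Q_j$ contains at most $\log n$ points, then

$$L_j=1+\delta\sigma_j\Big[\sum_u\xi_{i_j}(u)-q\int\xi_{i_j}\Big]+O(\delta^2\log^2n).$$

Bayes' formula and (9) give

$$\bar t_j=\delta\Big[\sum_u\Phi(u,v_j)-q\int\Phi(u,v_j)du\Big]+o(\delta\tau^2).$$

Let $N_j$ be the number of points of $\Pi\cap Q_j$ within distance $h$ of the output in $Q_j$. Only these points contribute positive terms to the sum, and each contributes at most $c_d\tau^2$. Since $-\Phi\le dc_d$ and $q\le\eta\tau^2$,

$$(\bar t_j)_+\le c_d\,\delta\tau^2\big(N_j+d\eta+o(1)\big).$$

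Under $\mathbb P'$, on $\mathcal E$ and for $j\in I$, we have $L_j'=1+\lambda\delta\sigma_j\xi_{i_j}(v_j)+o(\delta\tau^2)$. Thus

$$\bar t'_j=\lambda\delta\,\Phi(v_j,v_j)+o(\delta\tau^2)=c_d\,\delta\tau^2\big(\lambda\zeta(v_j)+o(1)\big).$$

This is at most $N^{-1/2}$ in absolute value if $c_1$ is small. Lemma 3 and (8) now yield

$$C_\eta\sqrt N\,\mathcal R\ge c_d\,\delta\tau^2\Big[N\big(\lambda(1-\eta)^2-d\eta-o(1)\big)-\mathbb E\sum_{j\in I}N_j\Big].\tag{10}$$

We now choose the scales. Define $h$ by $(2n)^k(4h)^{d(k-1)}=\eta N$. Take $R=1/\lceil1/R_0\rceil$, where

$$R_0=h\quad\text{if }\beta\le2,\qquad R_0=\Big(\frac{\eta h^2}{2n}\Big)^{1/(d+2)}\quad\text{if }\beta>2.$$

Note that $nh^d\asymp(N/n)^{1/(k-1)}\to0$ and that $h\gtrsim n^{-2/d}$.

- If $\beta\le2$, then $1\le\tau\le2$ and $q\to0$, so (9) holds.
- If $\beta>2$, then $q\le\eta\tau^2$ and $\tau\asymp(nh^d)^{1/(d+2)}\to0$. Moreover, $R^\beta/\tau^2=R^{\beta+2}/h^2\lesssim n^{-(\beta-2)/d}$, so (9) holds again.

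In both cases, $R^\beta\tau^2\asymp\varepsilon_{n,N}$.

We have $N_j\le k-1+\binom{N_j}k$. The sum $\sum_j\binom{N_j}k$ is at most the number of $k$-subsets of $\Pi$ with diameter at most $2h$. The mean of this number is at most

$$\frac{(2n\|F_\omega\|_\infty)^k(4h)^{d(k-1)}}{k!}\le\eta N.$$

Hence $\mathbb E\sum_{j\in I}N_j\le(k-1+\eta)N$. Since $\lambda>k-1$, the bracket in (10) is at least $cN$ for $\eta$ small. Therefore

$$\mathcal R\gtrsim\sqrt N\,\delta\tau^2\asymp\min\{1,\sqrt N\varepsilon_{n,N}\}.$$

#### 5.2.2. The case $\lambda<1$

Here the obstruction is the concavity of $x\mapsto x^\lambda$. Take $R=1/\lceil(2n/\eta)^{1/d}\rceil$, so that $q\le\eta$. Let $\omega_j$ equal $-1$, $0$, $1$ with probabilities $\frac14$, $\frac12$, $\frac14$, and set

$$\delta=c_1\min\{R^\beta,N^{-1/4}\},\qquad F_\omega=1+\delta\omega_j\zeta\ \text{ on }Q_j,\qquad t_j=1-2\omega_j^2.$$

Since $L_j(0)=1$, Bayes' formula gives

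$$\bar t_j=-\frac{D_j}{4+D_j},\qquad D_j=L_j(1)+L_j(-1)-2.$$

Set $\Sigma_i=\sum_u\zeta(u)^i$. If $Q_j$ contains at most $\log n$ points, then

$$D_j=\delta^2\Big[\Big(\Sigma_1-q\int\zeta\Big)^2-\Sigma_2\Big]+O(\delta^3\log^3n).$$

We have $\Sigma_2\le\min\{\Sigma_1,\Sigma_1^2\}$. The bracket is therefore at least $-4\eta$ if $\Sigma_1\le2$, and at least $\Sigma_1(\Sigma_1-1-2\eta)\ge0$ otherwise. Thus $(\bar t_j)_+\le\delta^2(\eta+o(1))$.

The same second-order expansion of $L_j'$ gives, on $\mathcal E$ and for $j\in I$,

$$\bar t_j'=\delta^2\big[\tfrac14\lambda(1-\lambda)\zeta(v_j)^2+o(1)\big].$$

By Lemma 3 and (8),

$$C_\eta\sqrt N\,\mathcal R\ge N\delta^2\big[\tfrac14\lambda(1-\lambda)(1-\eta)^3-\eta-o(1)\big].$$

For $\eta$ small, we get $\mathcal R\gtrsim\sqrt N\delta^2\asymp\min\{1,\sqrt Nn^{-2\beta/d}\}$. Theorem 1 is proved. $\square$

### 5.3. Proof of Theorem 2

In this section, the constants do not depend on $\lambda$. For $f\in\mathcal U$, we have $f(\theta)-f(x)\asymp\|x-\theta\|^2$. Hence

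$$c\lambda^{d/2}e^{-C\lambda\|x-\theta\|^2}\le\pi_{f,\lambda}(x)\le C\lambda^{d/2}e^{-c\lambda\|x-\theta\|^2}.\tag{11}$$

#### 5.3.1. Upper bounds

When proving the bound $e_i$, we may assume that $e_i\le(\log n)^{-C_1}$ for a large constant $C_1$. Otherwise there is nothing to prove.

Let $g$ be the kernel estimator with bandwidth $n^{-1/(2\beta+d)}$, built on half of the sample. By (2), we may assume that $\|g-f\|_\infty\le\psi_n^{(\mu)}\log n$. Under (H2), we may also assume that $\|\nabla(g-f)\|_\infty\le\psi_n^{(\theta)}\log n$.

We use Lemma 1 with $J\ge(2\beta+d)/d$. Cut the rest of the sample into $M\lceil\log^2n\rceil$ equal blocks. Each block gives a kernel estimator $\hat f$ with a bandwidth $H$.

A trial draws $y$ from the density proportional to $g^\lambda$ on a set $\mathcal B$. It computes a statistic $Z$ on each of $M$ fresh blocks, and accepts $y$ with probability $\Psi(Z_1,\dots,Z_M)$. We return the first accepted point. In both constructions below, the probability of acceptance is bounded away from zero, so the probability that all trials fail is negligible.

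*The bound $e_1$.* Take $\mathcal B=\mathbb T^d$, $nH^d=\lambda^2\log^4n$, and

$$Z=\lambda\Big(\frac{\hat f(y)}{g(y)}-1\Big),\qquad z_0=0,\qquad F(z)=\Big(1+\frac z\lambda\Big)^\lambda.$$

Let $z^*$ be the value of $Z$ when $\hat f$ is replaced by $f$. Then $F(z^*)=(f(y)/g(y))^\lambda$, and

$$|z^*|\lesssim\lambda\psi_n^{(\mu)}\log n,\qquad|\mathbb EZ-z^*|\lesssim\lambda H^\beta\approx e_1.$$

By (2), $Z=o(1)$ outside an event of negligible probability, and $|Z|$ is always bounded by a power of $n$. We may thus truncate $Z$ to $[-1,1]$, with a negligible change in its mean. By Lemma 1, the probability of acceptance is

$$c_0\Big(\frac{f(y)}{g(y)}\Big)^\lambda\Big(1+O\big(\lambda H^\beta+|z^*|^{J+1}\big)\Big).$$

By the choice of $J$, the remainder is at most $e_1(\log n)^C$. The accepted point has density $\pi_{f,\lambda}$ up to this relative error.

*The bound $e_2$.* Let $f\in\mathcal U$, and let $\hat\theta$ maximize $g$. We have

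$$b'\|\hat\theta-\theta\|^2\le f(\theta)-f(\hat\theta)\le\|\nabla(f-g)\|_\infty\|\hat\theta-\theta\|,$$

so that $\|\hat\theta-\theta\|\le\lambda^{-1/2}$. Let $\mathcal B$ be the ball with centre $\hat\theta$ and radius $\lambda^{-1/2}\log n$. By (11), $\pi_{f,\lambda}(\mathcal B^c)$ is negligible.

For $y\in\mathcal B$, define the linear form

$$\Lambda\varphi=\lambda\Big[\varphi(y)\frac{g(\hat\theta)}{g(y)}-\varphi(\hat\theta)\Big].$$

It satisfies $\Lambda g=0$ and $|\Lambda\varphi|\lesssim\sqrt\lambda\,(\log n)\,(\|\varphi\|_\infty+\|\nabla\varphi\|_\infty)$. Take $nH^{d+2}=\lambda\log^6n$, and

$$Z=\big(\Lambda\hat f,\ \hat f(\hat\theta)\big),\qquad z_0=\big(0,\ g(\hat\theta)\big),\qquad F(z_1,z_2)=\Big(1+\frac{z_1}{\lambda z_2}\Big)^\lambda.$$

Define $z^*$ as before. Then $F(z^*)$ equals $(f(y)/g(y))^\lambda$ times a factor which does not depend on $y$. Moreover,

$$\|z^*-z_0\|\lesssim\sqrt\lambda\,\psi_n^{(\theta)}\log^2n,\qquad\|\mathbb EZ-z^*\|\lesssim\sqrt\lambda\,H^{\beta-1}\log n\approx e_2.$$

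By (2), $Z-z_0=o(1)$ outside an event of negligible probability. We truncate $Z$, apply Lemma 1, and conclude as before.

#### 5.3.2. Lower bounds

For the class $\mathcal F$, set $f_0=1$ and $R_1=\lambda^{-1/\beta}$. For the class $\mathcal U$, take the density $f_0$ of (H2), and set $R_1=\lambda^{-1/2}/\log n$. Write $\pi_0=\pi_{f_0,\lambda}$.

*Many small perturbations.* Let $R$ be the largest inverse of an integer such that

$$R\le\min\Big\{R_1,\ \Big(\frac{\lambda^2}{n\log^2n}\Big)^{1/d}\Big\}.$$

Then $\pi_0(Q_j)\le1/2$ for all $j$; for $\mathcal U$, this follows from (11). Put a copy of the function $\zeta$ of Section 5.2 on each cube. By averaging over translations, we can place the grid so that $\int\zeta\,d\pi_0\ge1/2$.

Let the $\omega_j$ be uniform signs, and set

$$\delta=c_1R^\beta,\qquad F_\omega=f_0\,(1+\delta\omega_j\zeta)\ \text{ on }Q_j.$$

For $c_1$ small, $f_\omega$ belongs to the class, and $\lambda\delta\le1/2$. Let $T$ be the sign $\omega_j$ of the cube which contains $Y$. By Part 1 of Lemma 3, $2(\mathcal R+e^{-cn})\ge\mathbb E'T-\mathbb ET$.

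Set $w_j^\pm=\int_{Q_j}(1\pm\delta\zeta)^\lambda d\pi_0$ and $V_j=\int_{Q_j^c}(F_\omega/f_0)^\lambda d\pi_0$. Since $1/2\le(F_\omega/f_0)^\lambda\le2$,

$$\mathbb E'T=\frac12\sum_j\mathbb E'\,\frac{(w_j^+-w_j^-)V_j}{(w_j^++V_j)(w_j^-+V_j)}\ge\frac1{32}\sum_j\lambda\delta\int_{Q_j}\zeta\,d\pi_0\ge\frac{\lambda\delta}{64}.$$

Under $\mathbb P$, the conditional mean of $\omega_j$ is $\tanh(G_j)$, where

$$G_j=\sum_{x\in\Pi\cap Q_j}\operatorname{artanh}(\delta\zeta(x))-2n\delta\int_{Q_j}f_0\zeta.$$

Given $\omega$, the mean and the variance of $G_j$ are $O(q\delta^2)$, where $q=2nR^d\le2\lambda^2/\log^2n$. Each term of the sum is $O(\delta)$. Bernstein's inequality and a union bound give

$$\mathbb ET\le\mathbb E\max_j|G_j|\lesssim\delta\big(q\delta+\sqrt{q\log n}+\log n\big)=o(\lambda\delta).$$

Hence $\mathcal R\gtrsim\lambda R^\beta$. For $\mathcal F$, we have $\lambda R^\beta\approx\min\{1,e_1\}$, which ends the proof of the first part. For $\mathcal U$, we obtain

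$$\mathcal R\ge(\log n)^{-C}\min\{e_1,\lambda^{1-\beta/2}\}.\tag{12}$$

*One perturbation at the mode.* For $\mathcal U$, now set

$$R=\min\Big\{\Big(\frac\lambda{n\log n}\Big)^{1/(d+2)},\ \lambda^{-1/(2\beta-2)}\Big\},\qquad e_*=\sqrt\lambda\,R^{\beta-1}.$$

Then $e_*\le1$ and $e_*\approx\min\{1,e_2\}$. If $R<\lambda^{-1/2}$, then $e_*\le\lambda^{1-\beta/2}$, and (12) suffices. Assume therefore that $R\ge\lambda^{-1/2}$.

Let $\zeta_1$ be smooth, odd and compactly supported, with $\zeta_1(u)=u_1$ for $\|u\|\le1$. Let $\theta$ be the mode of $f_0$, and set

$$f_1(x)=f_0(x)+c_1R^\beta\zeta_1\big((x-\theta)/R\big).$$

For $c_1$ small, $f_1\in\mathcal U$. Consider the two sets

$$\big\{x:\ \|x-\theta\|\le\lambda^{-1/2},\ \ \pm(x-\theta)_1\ge\tfrac12\lambda^{-1/2}\big\}.$$

By (11), each has $\pi_0$-mass at least $c$. We have $\lambda\log(f_1/f_0)\ge ce_*$ on the first set, and $\lambda\log(f_1/f_0)\le-ce_*$ on the second. Whatever the normalizing constant, $|\pi_{f_1,\lambda}/\pi_0-1|\gtrsim e_*$ on one of them. Thus $\mathrm{TV}(\pi_0,\pi_{f_1,\lambda})\gtrsim e_*$.

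On the other hand,

$$\mathrm{TV}(f_0^{\otimes n},f_1^{\otimes n})\lesssim\sqrt{nR^{2\beta+d}}\le e_*/\sqrt{\log n}.$$

A sampler cannot increase the total variation distance, so that $\mathcal R\gtrsim e_*$. $\square$

### 5.4. Proof of Theorem 3

#### 5.4.1. Upper bounds

We describe one trial, which reads $n$ observations. Choose $j=0$ if $\lambda>1$. If $\lambda<1$, choose $j=1$ with probability $\lambda$, and $j=0$ otherwise. The candidate is a uniform point if $j=0$, and the first observation if $j=1$.

We store only the cell of the candidate in a grid whose side is a large negative power of $n$. We denote by $y$ the centre of this cell, and we return a uniform point of the cell in case of acceptance. Since $f$ is Hölder and bounded below, this rounding causes a negligible relative error.

On the next $\lfloor n/2\rfloor$ observations, count the points in the cube with centre $y$ and side $n^{-1/(2d)}$. Outside an event of negligible probability, this count gives $f(y)$ up to $O(n^{-c})$.

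Cut the remaining observations into $M$ blocks of size $n_0\asymp n$, and define $H$ by $n_0(2H)^d=1$. In each block, let $y+HU$ be the first point which falls in $y+[-H,H]^d$, if there is one. Store

$$Z=\big(\mathbb 1_{U\ne\emptyset},\ K_0(U)\big),\qquad K_0(\emptyset)=0,$$

after rounding the second coordinate at random, without bias, to $\pm\|K_0\|_\infty$. As in (3), the mean $(p,s)$ of $Z$ satisfies

$$2^dn_0\big(1-(1-p)^{1/n_0}\big)\frac sp=\int K_0(u)f(y+Hu)du=:f_H(y)=f(y)+O(H^\beta).$$

The left-hand side is a smooth function of $(p,s)$, uniformly in $n_0$, and the count determines $(p,s)$ up to $O(n^{-c})$. By Lemma 1, we can accept the candidate with probability $c_0f_H(y)^{\lambda-j}$, up to a negligible error.

If $\lambda>1$, the returned point has the subprobability density $c_0f^\lambda(1+O(H^\beta))$. If $\lambda<1$, the remainder is $O(H^{2\beta})$, by (7). The trial uses $O(\log n)$ bits.

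Run one trial on each of the batches of Section 5.1.4, and keep the first accepted point. The probability of reaching the $i$-th batch decreases geometrically, while its error grows only polynomially in $i$. Both upper bounds follow.

#### 5.4.2. Lower bounds

For $\lambda<1$, the lower bound follows from Theorem 1. For $\lambda>1$, we show that a sampler with little memory rarely returns a cube which contains two observations. Bounds of this kind are known in cryptography (see [4]); we prove the one we need.

We use (10) with $N=1$ and $h=R$, where $R$ is the largest inverse of an integer such that

$$2(m+2)\,nR^d\lceil\log_2n\rceil\le\eta.$$

Conditions (9) hold. We work given $\omega$, so that each cube has probability at most $2R^d$. The points of $\Pi$ which the sampler does not read contribute $O(nR^d)=o(1)$ to $\mathbb E\sum_{j\in I}N_j$.

Split $\{1,\dots,n\}$ repeatedly into two consecutive halves. This gives a binary tree of depth $\lceil\log_2n\rceil$. Call a node *branching* if each of its two halves contains an index $i$ such that $X_i$ lies in the cube of $Y$. The number of observations in that cube is at most one plus the number of branching nodes.

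Consider a node of length $l$, and let $S$ be the state at the end of its left half. For $x\in Q_j$, let $\varphi_s(x)$ be the probability, starting from $S=s$, that $Y\in Q_j$ and that some observation of the right half falls in $Q_j$. By the Markov property, the node is branching with probability at most $\mathbb E\max_sV_s$, where

$$V_s=\sum_{i\in\text{left half}}\varphi_s(X_i).$$

Set $w=2lR^d$. We have $\varphi_s\le w$, and the values of $\varphi_s$ on the different cubes add up to at most one. Hence $V_s$ is a sum of independent terms in $[0,w]$, and $\mathbb EV_s\le w$. It follows that $\mathbb E\exp(V_s/w)\le e^{e-1}$. Since there are $2^m$ states,

$$\mathbb E\max_sV_s\le w\,(m+2).$$

The lengths of the internal nodes add up to at most $n\lceil\log_2n\rceil$. The expected number of branching nodes is thus at most $\eta$, and

$$\mathbb E\sum_{j\in I}N_j\le1+\eta+o(1).$$

Since $\lambda>1$, inequality (10) gives $\mathcal R\gtrsim R^\beta\asymp(nm\log n)^{-\beta/d}$ for $\eta$ small. $\square$
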